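# Set cover and its generalizations in $O(\log^2 N)$ randomized EREW time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a set cover instance of total size $N$, with sets of size at most $k$ and costs of $O(\log N)$ bits. For any fixed $\epsilon,\eta>0$, we find a cover of expected cost at most $(1+\epsilon)H_k$ times the optimum in expected time $O(\log^2N)$ on a randomized EREW PRAM with $N\log^\eta N$ processors. The same ratio is achieved, with high probability, by randomized Boolean circuits of polynomial size, bounded fan-in, and depth $O(\log^{5/2}N)$. To our knowledge, the best previous bound in both models was $O(\log^3N)$. The results extend to set multicover, and to multiset multicover with multiplicities written in unary. With polynomially many processors and ratio $O(\log n)$, they extend to covering integer programs with $n$ constraints and $O(\log N)$-bit coefficients.

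**Key words.** set cover, multicover, parallel algorithms, approximation, sampling, pipelining

## 1. Introduction.

An instance of *set cover* consists of $n$ elements and a collection $\mathcal S$ of $m$ nonempty sets of elements, with costs $c_S>0$. We seek a cheapest subcollection in which every element appears. We write $k$ for the largest set size, $N=\sum_S|S|$ for the input size, and $H_k=1+1/2+\dots+1/k$.

In *multiset multicover*, a set $S$ holds $m(S,e)$ copies of element $e$, each set may be picked once, and the picked sets must together hold at least $r_e$ copies of $e$. Sizes are then counted with multiplicity. *Set multicover* is the case $m(S,e)\in\{0,1\}$. A *covering integer program* asks for the minimum of $\mathbf c\cdot\mathbf x$ over nonnegative integer vectors with $M\mathbf x\ge\mathbf r$, where all data are nonnegative.

The sequential greedy algorithm has ratio $H_k$ for set cover [Ch79] and for multiset multicover [Wo82]. Feige [Fe98] showed that a ratio of $(1-\epsilon)\ln n$ would give NP slightly superpolynomial algorithms. The question for parallel computation is therefore how quickly the greedy ratio can be approached.

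Berger, Rompel, and Shor [BRS94] gave the first answer, with time $O(\log^5N)$. Rajagopalan and Vazirani [RV98] obtained ratio $2(1+\epsilon)H_n$ in time $O(\log^3N)$ with a linear number of processors. They also gave $\mathrm{RNC}^4$ algorithms with logarithmic ratio for the generalizations above. Blelloch, Peng, and Tangwongsan [BPT11] improved the ratio to $(1+\epsilon)H_k$ and the expected work to $O(N)$, with time $O(\log^3N)$. For unit costs, Dhulipala, Dinitz, Łącki, and Mitrović [DDLM24] obtained expected ratio $(1+\epsilon)H_k$ with linear work in time $O(\log^2N\log\log N)$, using concurrent writes. They remark that [BPT11] can be accelerated in the same way, but that nothing below $\log^3N$ is known in the binary-forking model, where aggregation takes logarithmic time.

Other approaches stop at the same bound. Parallel solvers for covering linear programs, from [LN93] to the recent [DK26], are known to need only $O(\log^2N)$ matrix–vector products at fixed accuracy, but each product costs logarithmic depth. The submodular cover algorithm of Ran, Zhang, and Tang [RZT21] gives ratio $(1+\epsilon)H_k$ for multiset multicover in $O(\log^3N)$ rounds of queries. Recent progress on deterministic algorithms [GJ26] concerns work rather than depth.

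This paper lowers the time to $O(\log^2N)$ on the EREW PRAM, for weighted set cover and for both multicover problems, with expected ratio $(1+\epsilon)H_k$ (Theorems 4.1 and 5.1). This is faster even than the concurrent-write bound of [DDLM24]. For Boolean circuits of bounded fan-in, the model that defines $\mathrm{RNC}^3$, we obtain depth $O(\log^{5/2}N)$ (Theorem 4.2). Covering integer programs follow with ratio $O(\log n)$ (Theorem 6.1). The expected work of the PRAM algorithm for set cover is $O(N\log^{2+\eta}N)$. This is less than the work of [RV98], but it is not linear. Also, our ratio holds in expectation or with high probability, whereas the ratios of [RV98] and [BPT11] hold in every run.

Throughout, $\epsilon,\eta\in(0,1]$ are fixed, and hidden constants may depend on them. Instances are feasible, $N$ is larger than a suitable constant, and costs are positive integers of $O(\log N)$ bits. In one step a processor can do arithmetic on $O(\log N)$-bit words or draw a uniform integer from a range of polynomial size. On the EREW PRAM, $q$ processors can broadcast to $q$ cells, compute $q$ prefix sums, or sort $q$ keys [Co88] in time $O(\log q)$. By sorting, they can also perform $q$ arbitrary table look-ups in this time.

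## 2. Greedy covering at a rising price.

We first reduce the problem to $O(\log N)$ executions of a step that does not look at costs. At any moment, let $U$ be the number of uncovered elements, and let $A_S$ be the amount by which picking $S$ would decrease $U$. Since section 5 reuses this section, we list the facts that we need. The numbers $U$ and $A_S$ are nonnegative integers that never increase. They satisfy $U\le N$, $A_S\le\min\{k,U\}$, and $\sum_SA_S\le N$, and $A_S=0$ once $S$ is picked.

Following Wolsey [Wo82], we compare against vectors $\mathbf x^*\in[0,1]^{\mathcal S}$ such that, whichever sets have been picked,
$$U\le\sum_Sx_S^*A_S. \tag{2.1}$$
We call such a vector a *benchmark*. An optimal fractional set cover is a benchmark.

Let $\beta$ be the least number such that the sets of cost at most $\beta$ form a cover. It can be found by sorting and prefix sums. Suppose that exactly the sets of cost less than $\beta$ are picked. Then $U\ge1$, and (2.1) together with $A_S\le U$ gives $\sum_{c_S\ge\beta}x_S^*\ge1$. Hence $\beta\le\mathbf c\cdot\mathbf x^*$.

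Fix a constant $\delta\le1/50$, with $1/\delta$ an integer, that is sufficiently small in terms of $\epsilon$. Put
$$\gamma=\frac{\delta^4}{16},\qquad J=\Big\lceil\frac{3\ln(1/\delta)}{\gamma}\Big\rceil,\qquad L=\Big\lceil\log_{1+\delta}\frac N\delta\Big\rceil,\qquad p_j=\beta(1+\delta)^{\min\{j-L,0\}}.$$
The algorithm executes *iterations* $j=1,2,\dots$ until $U=0$. Iteration $j$ consists of $J$ *phases* at price $p_j$. In a phase, a set is *active* if $p_jA_S\ge c_S$. The phase picks a random subcollection $\mathcal R$ of the collection $\mathcal L$ of active sets.

We ask for potentials $\Psi_S$ that never increase and satisfy $\delta^2A_S\le\Psi_S\le A_S$. For set cover we take $\Psi_S=A_S$. Let primes denote values at the end of a phase. We say that the phases are *sound* if, from every starting state,
$$E[U-U']\ge(1-11\delta)\,E\sum_{S\in\mathcal R}A_S, \tag{2.2}$$
$$E[\Psi_S']\le(1-\gamma)\Psi_S\qquad\text{for all }S\in\mathcal L. \tag{2.3}$$
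These conditions are an expected-value version of the maximal nearly independent sets of [BPT11], with partial progress in place of maximality.

LEMMA 2.1. *If the phases are sound, then the following hold.*

1. *The expected cost is at most $(1+O(\delta))H_k\,\mathbf c\cdot\mathbf x^*$ for every benchmark $\mathbf x^*$.*
2. *For $d\ge0$, the probability of executing more than $L+d$ iterations is at most $N\delta^d$.*
3. *The expected sum of $\sum_{S\in\mathcal L}A_S$ over all phases is $O(N)$.*

*Proof.* Fix $S$, and let $\alpha_j$ be the expectation of $A_S$ after iteration $j$. Within an iteration, an inactive set stays inactive. By (2.3), each phase therefore multiplies the expectation of $\Psi_S\mathbf 1[S\text{ active}]$ by at most $1-\gamma$. So the runs in which $S$ is still active at the end of iteration $j$ contribute at most $\delta^{-2}(1-\gamma)^J\alpha_{j-1}\le\delta\alpha_{j-1}$ to $\alpha_j$. In all other runs, $A_S\le B(p_j)$, where $B(p)=\min\{k,\lfloor c_S/p\rfloor\}$. Thus
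$$\alpha_j\le B(p_j)+\delta\alpha_{j-1}.$$
Put $G_S=\sum_{j=1}^{L-1}\delta p_j\alpha_j$. The function $B$ is nonincreasing, $\int_0^\infty B(p)\,dp=c_SH_k$, and $\delta p_j=(1+\delta)(p_j-p_{j-1})$ for $j\le L$. Consequently,
$$G_S\le(1+\delta)c_SH_k+2\delta(\delta p_0\alpha_0+G_S). \tag{2.4}$$

Let $u_j$ be the expectation of $U$ after iteration $j$. A set picked at price $p_j$ costs at most $p_jA_S$. By (2.2), summation by parts, and (2.1),
$$(1-11\delta)E[\text{cost}]\le\sum_{j\ge1}p_j(u_{j-1}-u_j)\le p_1N+\sum_{j=1}^{L-1}\delta p_ju_j\le p_1N+\sum_Sx_S^*G_S.$$
The initial values $A_S$ sum to at most $N$, and $p_0N\le\delta\beta\le\delta\,\mathbf c\cdot\mathbf x^*$. Substituting (2.4) proves the first assertion.

If $j\ge L$ and $c_S\le\beta$, then $S$ is inactive only when $A_S=0$. Hence $\alpha_j\le\delta\alpha_{j-1}$. While $U>0$, some set of cost at most $\beta$ has $A_S\ge1$, so Markov's inequality gives the second assertion. For the third, (2.3) gives $A_S\le\delta^{-2}\gamma^{-1}E[\Psi_S-\Psi_S']$ whenever $S$ is active, and these terms telescope. □

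## 3. The ideas behind the faster algorithm.

It remains to carry out a sound phase in time $O(\log N)$. Earlier algorithms use about $\log N$ rounds for a phase, and every round aggregates over whole sets. We reduce both the number of rounds and the time per round.

Each active set has a rate, which starts out polynomially small. In each round the rate is multiplied by $K$ if few elements of the set are busy, and is divided by $K$ otherwise. Here $K$ is a small power of $\log N$, so there are only $O(\log N/\log\log N)$ rounds. Rates that move up and down were used by Ghaffari [Gh16] for independent sets. The large factor $K$ comes from Bar-Yehuda, Censor-Hillel, Ghaffari, and Schwartzman [BCGS17].

We can now afford $O(\log\log N)$ time per round, but not a single aggregation over a large set. So the rates are represented by independent *tokens*. A token samples a few elements in each round, and it may fire in one round that is chosen in advance. Since a rate grows by a factor of at most $K$ per round, most tokens learn long beforehand that they will not fire. With $d$ rounds to go, an element that still matters is involved with only $K^{d+O(1)}$ of the remaining tokens of a given round.

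Fixing the randomness in advance to thin out a local algorithm is due to Ghaffari and Uitto [GU19]. It was applied to set cover in [GMRV20, DDLM24], and a recursive form appears in [Gh22]. In the models of those papers, local computation is free. Here we must pay for it, and we do so by overlapping it with other rounds. Talking to $K^{d+O(1)}$ tokens takes time $O(d\log K)$, which is the duration of $O(d)$ rounds. An element can therefore prepare for all future rounds at once, consulting the tokens of each round whenever the distance to that round has halved.

## 4. The pipelined set cover algorithm.

We describe a phase in a form that also serves section 5. The input is a collection $\mathcal L$ and a list of *sites*. Site $i$ has an integer size $r_i\ge1$ and a capacity $\kappa_i\in\{\delta,1\}$. Set $S$ has an integer weight $a(S,i)\in[0,r_i]$ at site $i$, and $A_S=\sum_ia(S,i)\ge1$. We assume that $\sum_SA_S\le N$ and $\sum_ir_i\le2N$.

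For set cover, the sites are the uncovered elements, $r_i=1$, $\kappa_i=\delta$, and $a(S,i)$ indicates whether $i\in S$.

Site $i$ consists of $r_i$ *bins*. Let $\pi_S$ be the distribution that gives each bin of site $i$ probability $a(S,i)/(r_iA_S)$. Let $K$ be the least power of two that is at least $\max\{K_0,\log^{\eta/7}N\}$, and put
$$D=\lceil\log_K(N/\delta)\rceil,\qquad T=D+4K^3/\delta+K.$$
Then $T\log K=O(\log N)$, and both $T$ and $\log N$ are $K^{O(1)}$. We choose the constant $K_0=K_0(\delta,\eta)$ so large that
$$K\ge11/\delta^3\qquad\text{and}\qquad e^{-2\delta^2K}\le\min\{K^{-2},1/(2T)\}. \tag{4.1}$$

At each time $t=0,\dots,T$, every bin will be declared *busy* or *free*. We call this record the *history*. A *walk* of $S$ is a random sequence that starts at $w(0)=K^{-D}$ and continues as follows. At step $t$, draw $K$ independent *witnesses* from $\pi_S$. The test at step $t$ *passes* if at most $2\delta K$ of the witnesses are busy at time $t$. Set
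$$w(t+1)=\begin{cases}Kw(t)&\text{if the test passes, }w(t)\le K^{-2},\text{ and }\sum_{s\le t}w(s)\le\frac14,\\ w(t)/K&\text{otherwise.}\end{cases}$$
Always $w(t)\le1/K$. The terms before the last increase sum to at most $1/4$, and the rest form a decreasing geometric series. Hence $\sum_tw(t)\le1/4+2/K\le1/2$.

Figure 1 defines the phase. It specifies the random outcome only; section 4.1.2 shows how to compute that outcome quickly.

> **PACK**
>
> For each $S\in\mathcal L$ and each *target* $t\in\{0,\dots,T\}$, create $K^3A_S$ tokens. Each token independently draws a uniform $u\in[0,1)$, a *payload* bin from $\pi_S$, and the witnesses for steps $0,\dots,t-1$ of its own walk of $S$.
>
> For $t=0,\dots,T$:
>
> (a) A token with target $t$ *fires* if $u<w(t)$.
>
> (b) For each bin $v$, let $Y_v(t)$ be the number of these firing tokens with payload $v$.
>
> (c) A bin $v$ of site $i$ is *full* at time $t$ if $\sum_{s\le t}Y_v(s)\ge\kappa_iK^3$. It is *busy* at time $t$ if it is full or $Y_v(t)\ge1$, and *free* otherwise.
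>
> Each $S\in\mathcal L$ runs one fresh walk and joins $\mathcal R$ with probability $(1+3\delta)\sum_{t=0}^Tw(t)$.

FIG. 1. *One phase.*

### 4.1. Analysis of PACK.

Let $W_S(t)$ be the expectation of $w(t)$ for a fresh walk of $S$, with the history held fixed. Define
$$x_S=\sum_{t=0}^TW_S(t),\qquad z_i(t)=\frac1{r_i}\sum_Sa(S,i)W_S(t),\qquad\ell_i(t)=\sum_{s\le t}z_i(s),\qquad\ell_i=\ell_i(T).$$
These quantities are used only in the analysis. Given the history, the sets join $\mathcal R$ independently with probabilities $(1+3\delta)x_S$. Note that
$$\sum_ir_i\ell_i=\sum_SA_Sx_S,\qquad z_i(0)\le\delta,\qquad z_i(t+1)\le Kz_i(t). \tag{4.2}$$

Let $\mathcal F_t$ consist of all random choices of the tokens with target at most $t$. It determines the history up to time $t$, and hence $W_S(t+1)$ and $z_i(t+1)$. Given $\mathcal F_{t-1}$, the tokens with target $t$ fire independently, those of $S$ with probability $W_S(t)$. Thus, for a bin $v$ of site $i$,
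$$\text{given }\mathcal F_{t-1},\ Y_v(t)\text{ is a sum of independent indicators with mean }K^3z_i(t). \tag{4.3}$$

Let $b_S(t)$ be the $\pi_S$-measure of the bins that are busy at time $t$. By Hoeffding's inequality and (4.1), the test at step $t$ passes with probability at most $K^{-2}$ if $b_S(t)>3\delta$. It fails with probability at most $1/(2T)$ if $b_S(t)\le\delta$.

#### 4.1.1. Approximation guarantee.

We first show that little of the load $\ell_i$ exceeds the capacities.

LEMMA 4.1.1. $\displaystyle E\sum_ir_i\min\{\ell_i,\kappa_i\}\ge(1-5\delta)\,E\sum_SA_Sx_S.$

*Proof.* Fix a bin $v$ of site $i$. By (4.3),
$$Z(t)=\sum_{s\le t}\big(K^{-3}Y_v(s)-z_i(s)\big)$$
is a martingale with $E[Z(T)^2]\le K^{-3}E\ell_i$. By Doob's inequality, $Z_v^*=\max_t|Z(t)|$ satisfies $E[(Z_v^*)^2]\le4K^{-3}E\ell_i$.

Suppose that $v$ is free at time $t<T$. Since $v$ is not full, $\ell_i(t)\le\kappa_i+Z_v^*$. Since $Y_v(t)=0$, we have $z_i(t)\le2Z_v^*$. By (4.2),
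$$\ell_i(t+1)\le\kappa_i+3KZ_v^*.$$

The interval $((1+\delta)\kappa_i,\ell_i]$ is covered by the disjoint intervals $(\ell_i(t),\ell_i(t+1)]$ with $0\le t<T$, because $\ell_i(0)\le\kappa_i$. Those for which $v$ is free at time $t$ cover a length of at most
$$(3KZ_v^*-\delta\kappa_i)^+\le\frac{(3KZ_v^*)^2}{4\delta^2}.$$
Here we used $\kappa_i\ge\delta$ and the inequality $(y-h)^+\le y^2/(4h)$. Taking expectations,
$$E(\ell_i-(1+\delta)\kappa_i)^+\le\frac{9E\ell_i}{\delta^2K}+E\sum_{t<T}z_i(t+1)\mathbf 1[v\text{ busy at }t].$$

Now sum over all bins. The last term becomes $E\sum_SA_S\sum_{t<T}W_S(t+1)b_S(t)$. With the history fixed, the test at step $t$ is independent of $w(t)$. So $b_S(t)>3\delta$ implies
$$W_S(t+1)\le(K\cdot K^{-2}+K^{-1})W_S(t)=\frac2KW_S(t).$$
It follows that $\sum_{t<T}W_S(t+1)b_S(t)\le(3\delta+2/K)x_S$. By (4.1) and (4.2),
$$E\sum_ir_i(\ell_i-(1+\delta)\kappa_i)^+\le4\delta\,E\sum_SA_Sx_S.$$
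Finally, $(1+\delta)\min\{\ell_i,\kappa_i\}\ge\ell_i-(\ell_i-(1+\delta)\kappa_i)^+$ and $(1-4\delta)/(1+\delta)\ge1-5\delta$. □

Call site $i$ *loaded* if $\ell_i\ge(1-\delta)\kappa_i$, and put $\sigma_S=\sum_{i\text{ loaded}}a(S,i)/A_S$. The next lemma says that a set is either likely to be picked or likely to meet many loaded sites.

LEMMA 4.1.2. *For every $S\in\mathcal L$, $E[x_S+\sigma_S]\ge\delta/4$.*

*Proof.* Let $f_S$ be the $\pi_S$-measure of the bins that are full at time $T$. We claim that $f_S\le\delta/2$ implies $x_S\ge1/8$.

Fix a history with $f_S\le\delta/2$. A bin that never becomes full is busy at most $K^3$ times. Hence $\sum_t(b_S(t)-f_S)^+\le K^3$, and at most $2K^3/\delta$ times $t$ have $b_S(t)>\delta$. With probability at least $1/2$, a fresh walk passes its tests at all other times.

Suppose that such a walk has $\sum_tw(t)\le1/4$. Then $w(t)=1/K$ at most $K/4$ times, so the walk decreases at most $2K^3/\delta+K/4$ times. This gives
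$$\log_Kw(T)\ge-D+T-2(2K^3/\delta+K/4)>0,$$
which is impossible. So the sum exceeds $1/4$ with probability at least $1/2$, and the claim follows. In particular, $x_S+f_S\ge\delta/2$ for every history.

Next, let $v$ be a bin of site $i$, and consider
$$\widetilde Z=\sum_{t\le T}\mathbf 1[\ell_i(t)\le1]\big(K^{-3}Y_v(t)-z_i(t)\big).$$
The indicator at time $t$ is determined by $\mathcal F_{t-1}$, so (4.3) gives $E\widetilde Z^2\le K^{-3}$. If $v$ is full at time $T$ and $i$ is not loaded, then all the indicators equal 1 and $\widetilde Z\ge\delta\kappa_i\ge\delta^2$. This event has probability at most $K^{-3}\delta^{-4}\le\delta/4$. Averaging over $v$ according to $\pi_S$ gives $E\sigma_S\ge Ef_S-\delta/4$. □

LEMMA 4.1.3. *For set cover, the phases performed by* PACK *are sound.*

*Proof.* Given the history, element $i$ is covered with probability at least $1-e^{-\ell_i}\ge(1-\delta)\min\{\ell_i,\delta\}$. Since $E\sum_{S\in\mathcal R}A_S=(1+3\delta)E\sum_SA_Sx_S$, Lemma 4.1.1 gives (2.2).

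Again given the history, $S$ is picked with probability at least $x_S$, and each loaded element is covered with probability at least $\delta/2$. So $A_S$ decreases in expectation by at least
$$A_S\max\{x_S,\delta\sigma_S/2\}\ge\frac\delta4(x_S+\sigma_S)A_S.$$
Lemma 4.1.2 gives (2.3). □

#### 4.1.2. Running time.

A token with target $t$ is *live at $s$*, where $s\le t$, if $u<K^{t-s}w(s)$. This depends on the history only up to time $s-1$. A token that is not live at $s$ is not live later, and a token fires exactly when it is live at $t$.

Each witness or payload of a token is a *slot*. A witness for step $s$ has *index* $s$, and the payload has index $t$. A token has at most $KT+1$ slots. Let $\Lambda(v,t,s)$ be the list of slots that lie at bin $v$, have index at least $s$, and belong to tokens with target $t$ that are live at $s$. In particular, $|\Lambda(v,t,t)|=Y_v(t)$. By convention, no bin is full at time $-1$.

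LEMMA 4.1.4. *There is a constant $c$ such that, with probability at least $1-N^{-3}$,*
$$|\Lambda(v,t,s)|\le K^{t-s+c}$$
*for all $0\le s\le t\le T$ and all bins $v$ that are not full at time $s-1$.*

*Proof.* Choose $\lambda=K^{O(1)}$ with $\lambda\ge\max\{2K^3,KT+1,100\ln(NT)\}$. Fix $s$, $t$, and a bin $v$ of site $i$.

Suppose that $s\ge1$ and $K^3z_i(s-1)>\lambda$. By (4.3) and the Chernoff bound, $Y_v(s-1)\ge K^3$ except with probability $e^{-\lambda/8}$, and then $v$ is full at time $s-1$. Outside this exceptional event, (4.2) shows that if $v$ is not full at time $s-1$, then
$$K^3z_i(s)\le K\lambda. \tag{4.4}$$
Inequality (4.4) also holds for $s=0$.

Condition on an outcome of $\mathcal F_{s-1}$ that satisfies (4.4). The tokens with target $t$ are independent, and a token of $S$ is live at $s$ with probability at most $K^{t-s}W_S(s)$. Its slots of index at least $s$ are independent of this event, since the walk has not yet used them. The number of tokens that contribute to $\Lambda(v,t,s)$ is therefore a sum of independent indicators with mean at most
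$$\lambda\sum_SK^3A_S\,K^{t-s}W_S(s)\,\pi_S(v)=\lambda K^{t-s}K^3z_i(s)\le\lambda^2K^{t-s+1}.$$
It exceeds twice this bound with probability at most $e^{-\lambda/3}$. Each token contributes at most $\lambda$ slots, so otherwise the list has length at most $2\lambda^3K^{t-s+1}$. A union bound over at most $2N(T+1)^2$ triples finishes the proof. □

LEMMA 4.1.5. *On an EREW PRAM with $P$ processors,* PACK *can be executed in expected time*
$$O\Big(\log N\cdot\Big(1+\frac{N+\log^{1+\eta}N\cdot\sum_{S\in\mathcal L}A_S}{P}\Big)\Big).$$

*Proof.* We use virtual processors, which the $P$ real ones simulate in the usual way. All values of a walk are powers of $K$ between $K^{-D-T}$ and $1$. So these values, their sums, and the relevant digits of $u$ fit in $O(1)$ words. The same is true of the history of a bin.

*Set-up.* Draw $u$ for every token and discard the tokens that are not live at 0. The expected number of tokens of $S$ that remain is
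$$K^3A_S\sum_{t=0}^T\min\{1,K^{t-D}\}=O(K^6A_S).$$
Draw the slots of these tokens, and sort them by bin and target to form the nonempty lists $\Lambda(v,t,0)$. A list entry holds a pointer to its slot. Assign $O(1)$ processors to each bin, each slot, and each cell of each list. The set-up takes time $O(\log N)$. The expected number of processors is $O(N+K^7T\sum_SA_S)$, and $K^7T=O(\log^{1+\eta}N)$.

*Jobs.* For each target $t$, define a sequence of *checkpoints*. The first is 0, and the checkpoint after $s<t$ is $s'=s+\lceil(t-s)/2\rceil$. At checkpoint $s$ we maintain the following invariant for the tokens with target $t$.

- Each token that is live at $s$ knows $w(s)$ and $w(0)+\dots+w(s)$.
- If $v$ is not full at time $s-1$, then $\Lambda(v,t,s)$ is stored in consecutive cells.
- If $v$ is full at time $s-1$, then the witnesses in $\Lambda(v,t,s)$ have been marked busy.

The invariant holds at $s=0$. Once the history up to time $s'-1$ is known, the following *job* advances it from $s$ to $s'$.

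1. Each stored list broadcasts the history of its bin to its slots. Witnesses of index less than $s'$ record their answers. If the bin is full at time $s'-1$, then all later witnesses in the list are marked busy, and the list is retired.
2. Each live token counts its busy witnesses for each index in $[s,s')$, in parallel. It advances its walk to $s'$ and tells its slots whether it is still live.
3. Each remaining list deletes the slots of index less than $s'$ and the slots of tokens that are no longer live. It is then compacted by prefix sums.

The marks in step 1 are correct because a full bin stays busy. All memory accesses are exclusive, since a slot belongs to one token and one list. Step 2 takes time $O(\log(KT)+s'-s)$. If the bounds of Lemma 4.1.4 hold, then the whole job takes time $O((t-s)\log K)$.

*Schedule.* Divide time into ticks $0,1,\dots,T$, each of length $C\log K$ for a large constant $C$. Jobs for different targets use different processors and cells, and they run concurrently. The job that advances target $t$ from $s$ to $s'$ starts at the beginning of tick $s'$.

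If $s'<t$, then the next job for this target starts $\lceil(t-s')/2\rceil$ ticks later. Since $t-s\le2(t-s')+1$, the job finishes in time. If $s'=t$, then $t-s=1$, and the job finishes in the first half of tick $t$.

In the second half of tick $t$, each bin $v$ that is not yet full reads $Y_v(t)=|\Lambda(v,t,t)|$. Every bin then determines its status at time $t$ and broadcasts it to its at most $T+1$ lists, each of which keeps a private copy of the bin's history. This takes time $O(\log K)$. By induction, the history up to time $s'-1$ is available at the beginning of tick $s'$. The ticks take time $O(T\log K)=O(\log N)$ in total.

*Completion.* A list that violates the bound of Lemma 4.1.4 raises a flag and stops. After the last tick we test whether any flag was raised. If so, we repeat the computation with the same random choices and with ticks of length $\Theta(\log N)$, which accommodates lists of any length. This happens with probability at most $N^{-3}$ and needs at most $N\log^{O(1)}N$ work. It has a negligible effect on the expected time and no effect on the output distribution.

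Finally, the fresh walks look up their witnesses in the history and are evaluated in time $O(\log N)$, with $O(KT)$ processors per set. □

THEOREM 4.1. *Fix $\epsilon,\eta\in(0,1]$. For set cover with $O(\log N)$-bit costs, an EREW PRAM with $N\log^\eta N$ processors finds a cover of expected cost at most $(1+\epsilon)H_k$ times the fractional optimum, in expected time $O(\log^2N)$. With $N\log^{1+\eta}N$ processors, the time is always $O(\log^2N)$, the output is always a cover, and the cost bound holds with probability at least $1-1/N$.*

*Proof.* Lemmas 2.1 and 4.1.3 give the cost bound. The active sets and the sites of a phase can be computed in time $O(\log N)$ with $N$ processors. Sum the bound of Lemma 4.1.5 over the phases. By Lemma 2.1, their expected number is $O(\log N)$, and the expected total of $\sum_{S\in\mathcal L}A_S$ is $O(N)$. This gives expected time $O(\log^2N)$.

For the second statement, run the algorithm with $\epsilon/2$ in place of $\epsilon$, and stop it after a large constant multiple of its expected time bound. By Markov's inequality, it has then produced a cover within the required cost bound with probability $\Omega(\epsilon)$. Run $O(\log N)$ independent copies and return the cheapest cover found, or all of $\mathcal S$ if none is found. □

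#### 4.1.3. Circuit depth.

A PRAM follows a pointer in one step, whereas a circuit of bounded fan-in needs depth $\Theta(\log N)$ to do so. For circuits we therefore follow the pointers of many rounds together, by the pointer doubling used in [GU19, DDLM24]. We overlap this work with earlier rounds.

We use the standard facts that $q$-bit numbers can be added and compared in depth $O(\log q)$, that $q$ bits can be counted in depth $O(\log q)$, and that polynomially many words can be sorted or looked up in depth $O(\log N)$, all in polynomial size.

LEMMA 4.1.6. *A randomized circuit of polynomial size, bounded fan-in, and depth $O(\log^{3/2}N)$ samples the output of* PACK *within total variation distance $O(N^{-3})$.*

*Proof.* Each uniform choice can be simulated with $O(\log N)$ fair bits, with total error at most $N^{-3}$. We may also assume the bounds of Lemma 4.1.4, and we truncate any list that violates them.

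Put $R=\lceil\sqrt{\log N}/\log\log N\rceil$ and $G=\lceil\log\log N\rceil$. Block $b$ consists of the times in $[bR,(b+1)R)$ that are at most $T$. There are $O(\sqrt{\log N})$ blocks. The *data* for block $b$ consist of:

- the history before time $bR$;
- the cumulative count of each bin before time $bR$, capped at $K^3$;
- the number $u$, the value $w(bR)$, and the running sum of each token whose target is at least $bR$.

We show how to obtain the data for block $b+1$.

*Preparation.* Let $b_0=\max\{0,b-G\}$ and $s=b_0R$. From the data for block $b_0$, form the lists $\Lambda(v,t,s)$ for all times $t$ in block $b$ and all bins $v$ that are not full at time $s-1$. Each list has length $K^{O(GR)}$.

Build a directed graph on the pairs $(v,t)$ with $t$ in block $b$. The *value* of $(v,t)$ is the capped cumulative count and the status of $v$ at time $t$. If $v$ is full at time $s-1$, this value is known to be "full" and the pair has no outgoing edges. Otherwise $(v,t)$ points to $(v,t-1)$, provided that $t>bR$. In addition, for each token whose payload is in $\Lambda(v,t,s)$, and each witness $v'$ of that token with index $t'\in[bR,t)$, the pair $(v,t)$ points to $(v',t')$.

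The out-degree is at most $F=K^{O(GR)}$, and every edge decreases the time. Unfolding the graph from any pair therefore gives a tree of depth less than $R$, which we pad to a complete $F$-ary tree. Its size is $K^{O(GR^2)}=N^{O(1)}$. The pairs at all vertices of all these trees can be found by $O(\log R)$ rounds of pointer doubling. Preparation thus has depth $O(G\log N)$.

*Evaluation.* When the data for block $b$ are ready, look-ups of depth $O(\log N)$ give each tree vertex the data of its bin and of its listed tokens. Every token that fires into $(v,t)$ is listed there, unless $v$ is already known to be full. So the value of a vertex follows from the values of its children by advancing each listed walk for at most $R$ steps and counting the tokens that fire. This takes depth $O(R\log\log N+\log F)=O(GR\log K)$. Whole trees are evaluated in depth $O(GR^2\log K)=O(\log N)$. One more look-up and $R$ steps of every walk give the data for block $b+1$, again in depth $O(\log N)$.

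Let $d_b$ be the depth at which the data for block $b$ are ready. For some constant $C$,
$$d_{b+1}\le\max\{d_b,\ d_{\max\{0,b-G\}}+CG\log N\}+C\log N.$$
By induction, $d_b\le d_0+C(b+G)\log N$, which is $O(\log^{3/2}N)$. The set-up and the fresh walks take depth $O(\log N+T\log\log N)=O(\log N)$. □

THEOREM 4.2. *Fix $\epsilon\in(0,1]$. For set cover with $O(\log N)$-bit costs, there are randomized Boolean circuits of polynomial size, bounded fan-in, and depth $O(\log^{5/2}N)$ that always output a cover. With probability at least $1-1/N$, its cost is at most $(1+\epsilon)H_k$ times the fractional optimum.*

*Proof.* Take $\eta=1$, use $\epsilon/2$ in place of $\epsilon$, and compose $O(\log N)$ phases. The bookkeeping between phases has depth $O(\log N)$. By Lemmas 2.1 and 4.1.6, the result agrees with a completed run of the algorithm with probability $1-o(1)$. Hence it is a cover within the required bound with probability $\Omega(\epsilon)$. Take $O(\log N)$ copies, check their feasibility, and finish as in Theorem 4.1. □

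## 5. Multicover problems.

Let $r(e)$ be the residual requirement of $e$, and let $U=\sum_er(e)$. For a set $S$ that has not been picked, define
$$a(S,e)=\min\{m(S,e),r(e)\},\qquad A_S=\sum_ea(S,e),\qquad\Psi_S=\sum_e\min\{m(S,e),\delta^2r(e)\}.$$
For a picked set, all three are zero. With $N=\sum_{S,e}m(S,e)$ and $k=\max_S\sum_em(S,e)$, the facts listed in section 2 hold, and $\delta^2A_S\le\Psi_S\le A_S$.

The indicator vector of an optimal multicover is a benchmark, since its unpicked sets can meet every residual requirement. For set multicover, every fractional solution with $0\le x_S\le1$ is a benchmark as well. Indeed, if $r(e)>0$, then such a solution puts weight at least $r(e)$ on the unpicked sets that contain $e$.

### 5.1. Heavy and light sites.

A phase that only reduces $r(e)$ by a constant factor makes no progress for a set whose multiplicity is much smaller than $r(e)$. Repeating such phases would cost another logarithmic factor. We avoid this by treating small and large multiplicities separately.

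Each element with $r(e)\ge1$ gets two sites of size $r(e)$. The *heavy* site $e^+$ has capacity $\delta$, and the *light* site $e^-$ has capacity 1. An active set puts its weight $a(S,e)$ on $e^+$ if $a(S,e)>\delta^2r(e)$, and on $e^-$ otherwise. We run PACK on these sites.

### 5.2. Analysis.

LEMMA 5.2.1. *For multiset multicover, these phases are sound.*

*Proof.* Condition on the history and fix $e$. Write $\ell^\pm$ for the loads of $e^\pm$, and put
$$X^\pm=\frac1{r(e)}\sum_{S\in\mathcal R}a(S,e^\pm).$$
The variables $X^+$ and $X^-$ depend on disjoint collections of sets, so they are independent. Their means are $(1+3\delta)\ell^\pm$. The phase decreases $r(e)$ by $r(e)\min\{1,X^++X^-\}$.

We use the inequality $\min\{1,\sum_j\xi_j\}\ge1-\prod_j(1-\xi_j)$, valid for $\xi_j\in[0,1]$. For the heavy site it gives
$$E\min\{1,X^+\}\ge1-e^{-\ell^+}\ge(1-\delta)\min\{\ell^+,\delta\}. \tag{5.1}$$

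For the light site, scale $X^-$ down to a variable $X$ with mean $\mu=(1-\delta)\min\{\ell^-,1\}$. Its independent summands are at most $\delta^2$, so $\operatorname{Var}X\le\delta^2\mu$. Also $(X-1)^+\le(X-\mu-\delta)^+\le(X-\mu)^2/(4\delta)$. Hence
$$E\min\{1,X^-\}\ge\mu-\frac{\delta\mu}4\ge(1-\delta)^2\min\{\ell^-,1\}. \tag{5.2}$$

Apply the product inequality to $\min\{1,X^+\}$ and $\min\{1,X^-\}$, and use their independence. Since the right side of (5.1) is at most $\delta$, we get
$$E\min\{1,X^++X^-\}\ge(1-\delta)^3\big(\min\{\ell^+,\delta\}+\min\{\ell^-,1\}\big).$$
Multiply by $r(e)$, sum over $e$, and apply Lemma 4.1.1. This proves (2.2), because $(1-\delta)^3(1-5\delta)/(1+3\delta)\ge1-11\delta$.

For (2.3), suppose that $S\in\mathcal L$ puts positive weight on a loaded site of $e$. We claim that, given the history, the term $\min\{m(S,e),\delta^2r(e)\}$ decreases in expectation by at least $\frac12\delta^3a(S,e)$.

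If the site is heavy, the term equals $\delta^2r(e)$. It decreases by at least $\delta^2r(e)\min\{1,X^+\}$, and (5.1) proves the claim.

If the site is light, the term equals $a(S,e)$, and it vanishes when $X^-\ge1$. The mean $\nu$ of $X^-$ is at least $(1+3\delta)(1-\delta)\ge1+\delta$, and its variance is at most $\delta^2\nu$. Cantelli's inequality gives
$$\operatorname{prob}(X^-\ge1)\ge\frac{(\nu-1)^2}{(\nu-1)^2+\delta^2\nu}\ge\frac13,$$
which proves the claim in this case too.

No term of $\Psi_S$ increases, and $\Psi_S$ vanishes if $S$ is picked. Given the history, its expected decrease is therefore at least
$$\max\Big\{x_S\Psi_S,\ \frac{\delta^3}2\sigma_SA_S\Big\}\ge\frac{\delta^3}4(x_S+\sigma_S)\Psi_S.$$
Lemma 4.1.2 now gives (2.3). □

THEOREM 5.1. *The bounds of Theorems 4.1 and 4.2 hold for multiset multicover with $O(\log N)$-bit costs, where $N$ and $k$ count multiplicities. The cost is compared with that of any benchmark. In particular, the ratio is $(1+\epsilon)H_k$ against the integral optimum, and for set multicover also against the fractional optimum.*

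*Proof.* The residual requirements and the sites are computed by sorting and prefix sums. The proofs of Theorems 4.1 and 4.2 then apply, with Lemma 5.2.1 in place of Lemma 4.1.3. □

*Comment.* For general multisets, the plain linear relaxation cannot replace the benchmark. Take one element with requirement $r$ and two sets, with multiplicities $r-1$ and $r$ and costs $1$ and $r$. Then $k=r$, the integral optimum is $r$, and the fractional optimum is at most 2. For this reason we do not use the comparison with that relaxation stated in [RV98, Theorem 5.1], and we verify (2.1) directly in the next section. □

## 6. Covering integer programs.

Consider a program with $n\ge2$ rows, $N$ nonzero matrix entries, and no zero row or column. Its coefficients are integers of $O(\log N)$ bits, with positive costs and requirements. We index rows by $e$ and columns by $S$. Truncate each entry $M(S,e)$ at $r_e$, and divide row $e$ by $r_e$. This preserves the integral solutions, and now all requirements are 1 and all entries are at most 1. Let $\mathrm{LP}$ be the fractional optimum of the resulting program. The scaling in the next lemma is that of [RV98, Lemma 6.0.5].

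LEMMA 6.0.1. *In polynomial size and depth $O(\log N)$, one can compute a partial solution of cost at most $2\,\mathrm{LP}$ and a multiset multicover instance of size $N^{O(1)}$, with $k\le2n^3$ and a benchmark of cost at most $4\,\mathrm{LP}$. Every multicover of this instance completes the partial solution at the same cost.*

*Proof.* Put $b=\max_e\min_Sc_S/M(S,e)$, so that $b\le\mathrm{LP}\le nb$. Replace each column of cost less than $b/n$ by a bundle of $\lceil b/(nc_S)\rceil$ copies. A bundle costs between $b/n$ and $2b/n$, and the fractional optimum is unchanged. For each row in which some bundle has an entry above 1, buy one such bundle and delete the row. This costs at most $2b$ in total.

Let $\mathbf y$ be an optimal fractional solution of the remaining program. It costs at most $nb$, and every column costs at least $b/n$, so $\sum_Sy_S\le n^2$. Put $Q=2n^2$, give every remaining row the requirement $Q$, and let $m(S,e)=\lfloor QM(S,e)\rfloor\le Q$. Then
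$$\sum_Sm(S,e)y_S\ge Q-n^2=Q/2.$$
Make $2Q$ copies of each nonzero column, and let $\mathbf x^*$ give each copy of $S$ the weight $y_S/n^2\le1$. The cost of $\mathbf x^*$ is at most $4\,\mathrm{LP}$.

Consider any state and any row with $r(e)>0$. If $m(S,e)\ge1$, then fewer than $Q$ copies of $S$ have been picked, so the unpicked copies have total weight at least $2y_S$. Each of them has $a(S,e)\ge m(S,e)r(e)/Q$. The contribution of $e$ to the right side of (2.1) is thus at least
$$\frac{2r(e)}Q\sum_Sm(S,e)y_S\ge r(e).$$
Hence the instance is feasible and $\mathbf x^*$ is a benchmark. We have $k\le nQ$, and the instance has size at most $2Q^2N$. Since multiplicities were rounded down, every multicover satisfies the remaining rows. □

Combining this lemma with Theorem 5.1 gives our last result.

THEOREM 6.1. *A covering integer program with $n\ge2$ rows, $N$ nonzero entries, and $O(\log N)$-bit coefficients can be approximated within a factor $O(\log n)$, with probability $1-N^{-\Omega(1)}$, in time $O(\log^2N)$ on an EREW PRAM with polynomially many processors. The same guarantee is achieved by randomized Boolean circuits of polynomial size, bounded fan-in, and depth $O(\log^{5/2}N)$.*

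*Proof.* Pad the multicover instance to size at least $N$ with copies of one of its sets; the benchmark gives these copies weight zero. Theorem 5.1 then yields a solution of total cost at most $(2+4(1+\epsilon)H_{2n^3})\,\mathrm{LP}$ with probability at least $1-1/N$. □

The polynomial number of processors here is larger than in [RV98], because multiplicities are written in unary. Two questions remain open: whether time $O(\log^2N)$ can be combined with linear work, and whether the circuit depth can also be brought down to $O(\log^2N)$.
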